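\documentclass[twoside]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,lined,ruled]{algorithm2e}
\renewcommand\thesection{\Roman{section}}
\newtheorem{lemma}{Lemma}
\newtheorem{them}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{dfn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}_\gamma}
\DeclareMathOperator{\tr}{tr}

\title{\bf A Tight Lower Bound for Randomized ADMM-Type Methods\\ with Exact Black-Box Linear Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Accelerated stochastic ADMM makes the smoothness part of the error decay quadratically in the number of epochs. The part caused by the linear constraint remains of order $\gamma D/T$ after $T$ steps, where $\gamma$ and $D$ are the dual and primal radii, even when every step solves a linear system exactly. We prove that this order is optimal among all randomized methods that access the constraint matrix only through such solves. Each solve may minimize an arbitrary convex quadratic under the constraint. Its metric may be adaptive, non-diagonal and arbitrarily ill-conditioned, and its answer is exact. The hard instances have zero loss, the $\ell_1$ regularizer, and a dense constraint matrix of size polynomial in $T$. The bound is tight up to an absolute constant.
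\end{abstract}

The Alternating Direction Method of Multipliers (ADMM) is a standard tool for regularized empirical risk minimization in the form
\begin{equation}\label{eq:erm}
\min_{x,y}\ \frac1n\sum_{i=1}^n f_i(x)+g(y)\quad\text{subject to}\quad Ax+By=c .
\end{equation}
Zhang, Qian, Shen, Zhou, Zhou and Zhou \cite{zhang} combined variance reduction with the acceleration scheme of \cite{aladmm}. Their method, ASVRG-ADMM, runs $N$ epochs of $m$ steps. Its error bound has the form
\begin{equation}\label{eq:source}
O\Big(\frac{\Delta_0}{N^2}+\frac{LD_x^2}{mN^2}+\frac{\gamma^2+D^2+\chi\|A\|_2^2D_x^2}{mN}\Big).
\end{equation}
Here $\Delta_0$ is the initial gap, $L$ is the smoothness constant, and $D_x$, $D$, $\gamma$ are radii for $x$, $By$ and the multiplier. The switch $\chi$ selects the $x$-update. For $\chi=1$ the update only multiplies by $A$ and $A^\top$. For $\chi=0$ it solves a system with $\eta I+\theta A^\top A$, and the parameters are arranged so that one stored inverse serves the whole run.

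The last term of \eqref{eq:source} eventually dominates. It is known to be necessary for deterministic methods that only multiply by $A$ and $A^\top$ \cite{ouyangxu}, but that model does not contain the variant $\chi=0$. A method that can solve linear systems has many more options. It can discard the stored inverse, give every constraint its own penalty, take Newton or interior point steps, or probe the matrix at random to decide which rows to reweight. One may hope that these options improve the last term, at least for the $\ell_1$ regularizer used in \cite{zhang}.

We show that in high dimension they do not. Take zero loss, $B=-I$, and let $g$ be a multiple of the $\ell_1$ norm. Every randomized method that learns about $A$ only through $T$ exact solves has error $\Omega(\gamma D/T)$ on some instance of size polynomial in $T$ (Theorem~\ref{thm:main}). As in the generalized lasso experiments of \cite{zhang}, the matrix has the form $[G;I]$, although our $G$ is dense. We know of no earlier published $\Omega(\gamma D/T)$ bound for this oracle.

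\section{Notation and Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, and $M^+$ for the pseudoinverse. The orthogonal projection onto a subspace $V$ is $P_V$, and $P_V^\perp=I-P_V$. The letter $C$ denotes an absolute constant that may change from line to line. Numbered constants are absolute and fixed.

We study the following case of \eqref{eq:erm}:
\begin{equation}\label{eq:P}
\min_{x\in\R^d,\ y\in\R^p}\ g(y)=\frac{\gamma}{\sqrt p}\|y\|_1\quad\text{subject to}\quad Fx-y=c,\qquad F=[G;I]\in\R^{p\times d}.
\end{equation}
The function $g$ is $\gamma$-Lipschitz, so every optimal multiplier has norm at most $\gamma$. The starting point is $(x_0,y_0)=(0,-c)$, and $D$ bounds $\|y^*-y_0\|=\|Fx^*\|$. The error of a pair $(\hat x,\hat y)$ is\footnote{Theorem 1 of \cite{zhang} is printed with a square on the residual. The maximization over the multiplier ball in its proof gives the first power, which is the version used here.}
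\begin{equation}\label{eq:err}
\Err(\hat x,\hat y)=g(\hat y)-g(y^*)+\gamma\|F\hat x-\hat y-c\|\ \ge\ g(F\hat x-c)-g(y^*).
\end{equation}

\begin{dfn}[Solve]
Let $V$ be the range of $F$. A \emph{solve} takes a positive semidefinite matrix $W\in\R^{p\times p}$ and a vector $u\in\R^p$. If $W$ is positive definite on $V$, it returns
\[
y=\operatorname*{argmin}_{y'\in V}\ \tfrac12\ip{y'}{Wy'}-\ip{u}{y'}\qquad\text{and}\qquad \lambda=u-Wy\in V^\perp .
\]
Otherwise it reports that the system is singular.
\end{dfn}

Since $x$ consists of the last $d$ entries of $Fx$, a solve can minimize any convex quadratic function of $(x,Fx)$ that has a unique minimizer. A product with $F$ or $F^\top$ costs one solve. So does either $x$-update of \cite{zhang}, a weighted least-squares problem, or a Newton system.

A \emph{method} is given $p,d,c,\gamma,D$, and it accesses $F$ only through solves. Its queries and its output are arbitrary Borel functions of its input, its random seed and the earlier answers. We assume no span condition and put no limit on computation or precision.

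The averaged iterates of classical ADMM with penalty $\theta$ satisfy $\Err\le(\theta D^2+\gamma^2/\theta)/(2T)$ after $T$ steps \cite{heyuan}. The choice $\theta=\gamma/D$ gives the upper bound $\gamma D/T$ that we shall match.

\section{Related Work}

Ouyang and Xu \cite{ouyangxu} proved $\Omega(1/T)$ bounds for deterministic methods that use products with the constraint matrix. Chen et al.\ \cite{chen} found the exact minimax KKT residual for linear programs among deterministic linear-span methods built on linearized ADMM. Neither model allows linear solves. The $\Omega(1/T)$ bounds of Woodworth and Srebro \cite{ws}, applied to ADMM by Li and Lin \cite{lilin}, allow proximal steps. Their difficulty comes from specially designed nonsmooth functions behind the proximal oracle, whereas our regularizer is the known $\ell_1$ norm.

Lower bounds for randomized matrix--vector algorithms are known for eigenvectors \cite{sar}, linear systems \cite{bhsw,dem,shamir} and matrix games \cite{wufang}. The linear systems in these results become trivial once solves are allowed. There is also a technical difference. In a product, the method chooses the direction in which the matrix is measured. In a solve, that direction depends on the unknown matrix.

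On the algorithmic side, the choice of metric for ADMM is studied in \cite{gb,zgu}. Reweighted solves give a constant-factor approximation to $\ell_1$ regression in $\widetilde O(p^{1/3})$ steps \cite{enevladu}, and high accuracy in $\widetilde O(\sqrt d)$ randomized steps \cite{leesidford}. These guarantees depend polynomially on the dimension. Our result shows that such methods cannot improve the dimension-free rate.

Several ideas in the proof come from elsewhere. The objective imitates Nesterov's chain quadratic \cite{nesterov}. We hide the chain by planting nearly sparse vectors in a random subspace, as in \cite{maowein}, and by matching low Gaussian moments, as in \cite{dks}. Tracking the overlap with a planted vector from query to query follows \cite{sar}. We also use a Kac--Rice change of variables, Kashin's Euclidean sections of $\ell_1$ \cite{kashin}, and a rotation argument used by Kane for Gaussian polynomials \cite{kane}. The main new steps are Lemma~\ref{lem:step}, which limits the progress of one arbitrary solve, and Lemma~\ref{lem:reset}, which keeps the dimension polynomial.

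\section{The Hard Instance}

We first describe a random instance, then analyze what solves reveal about it, and finally choose its parameters. Throughout, $k$ is an integer larger than an absolute constant, and
\[
\kappa=k^4,\qquad p\ge k^{C_0}\ \text{is even},\qquad d=p/2,
\]
where $C_0$ is sufficiently large.

\medskip
\begin{algorithm}[H]\label{alg:instance}
\For{$l=1,\dots,k$}{
Draw a diagonal matrix $\Theta_l\in\R^{p\times p}$ with independent diagonal entries, equal to $\kappa$ with probability $1/(\kappa+1)$ and to $1/\kappa$ otherwise\;
Draw $S_l\sim\mathcal N(0,\Theta_l)$\;
}
Set $S_0=0$ and draw independent $U_0,\dots,U_k\sim\mathcal N(0,I_p)$\;
Let $\Phi_1$ have the columns $\frac12(S_{l-1}+S_l+U_l-U_{l-1})$, $l=1,\dots,k$\;
Draw a standard Gaussian matrix $\Phi_2\in\R^{p\times(d-k)}$ and set $\Phi=[\Phi_1,\Phi_2]$\;
\SetKwInOut{Output}{Output}
\Output{$c=-U_0/2$, and the matrix $F=[G;I]$ whose range is $V=\mathrm{range}(\Phi)$}
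\caption{Sampling the hard instance}
\end{algorithm}
\medskip

The matrix $F$ exists almost surely, and the answers to solves depend on it only through $V$. We call $l$ a \emph{layer} and the diagonal entries of $\Theta_l$ its \emph{labels}. Since $\E\Theta_l=I$, the vectors $S_l$ and $U_l$ have the same covariance, so they look alike to a quadratic. In the $\ell_1$ norm, however, $S_l$ is negligible.

Write $a\in\R^d$ as $(a_1,\dots,a_k,a^\circ)$ with $a^\circ\in\R^{d-k}$, and put $a_{k+1}=0$. For any scalar $a_0$,
\begin{equation}\label{eq:chain}
\Phi a-a_0c=\frac12\sum_{l=0}^k(a_l-a_{l+1})U_l+\Phi_2a^\circ+\frac12\sum_{l=1}^k(a_l+a_{l+1})S_l .
\end{equation}
Thus a good solution must let $a_l$ fall slowly from $a_0=1$ to $a_{k+1}=0$, and this requires many layers.

Define $v_l,v_l^-\in\R^d$ by $\ip{v_l}{a}=(a_l+a_{l+1})/2$ and $\ip{v_l^-}{a}=(a_l-a_{l+1})/2$ for $1\le l\le k$. Then
\begin{equation}\label{eq:Phi}
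\Phi=ce_1^\top+\sum_{l=1}^kS_lv_l^\top+\Gamma Q,\qquad \Gamma=[U_1,\dots,U_k,\Phi_2],\qquad Qa=(\ip{v_1^-}{a},\dots,\ip{v_k^-}{a},a^\circ).
\end{equation}
The matrix $\Gamma$ is standard Gaussian, and $\|Q^{-1}\|_2\le2k$. We also set
\[
\Omega_l=\Theta_l-I,\qquad \psi_l=S_l-\Theta_l^{-1}S_l=\Omega_l\Theta_l^{-1}S_l,\qquad \bar\psi_l=\sum_{j=1}^k\ip{v_j}{v_l}\psi_j,\qquad R_V=2P_V-I .
\]
The weights in $\bar\psi_l$ are nonnegative, sum to at most one, and vanish for $|j-l|>1$.

For the analysis we allow slightly more than solves.

\begin{dfn}[Experiment]
An \emph{experiment} is a sequence of at most $k$ solves and finitely many \emph{look-ups}, where a look-up reads one label. Each action is a Borel function of the \emph{record}, which consists of $c$ and the earlier answers. If the solves returned $(y_s,\lambda_s)$, we put
\[
Y=\mathrm{span}\{y_s\}\subset V,\qquad \Lambda=\mathrm{span}\{\lambda_s\}\subset V^\perp,\qquad X=\Phi^+Y .
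\]
The \emph{exposure} of layer $l$ is $\alpha_l=\|P_{Y+\Lambda}\psi_l\|$. For $l>k$ we set $\alpha_l=0$.
\end{dfn}

We shall prove that each solve can expose at most four more layers.

\subsection{Lower Bound Analysis}

The first four lemmas describe the instance and its conditional laws. The proofs of Lemmas \ref{lem:geometry}--\ref{lem:step} are in the appendix.

\begin{lemma}\label{lem:geometry}
There are a constant $c_1\in(0,1)$ and an event $\mathcal E$ of probability at least $1-1/k$ on which the following hold.
\begin{itemize}
\item[(a)] For all $a_0$ and $a$, with $\rho^2=\sum_{l=0}^k(a_l-a_{l+1})^2+\|a^\circ\|^2$,
\[
c_1p\rho\le\|\Phi a-a_0c\|_1\le3p\rho\qquad\text{and}\qquad\|a\|\le2k\rho .
\]
\item[(b)] $\|\Gamma\|_2\le2\sqrt p$, $\|S_l\|\le2\sqrt p$ for all $l$, $\|\Phi\|_2\le4\sqrt p$, and $\|\Phi^+\|_2\le2k/(c_1\sqrt p)$.
\item[(c)] Every entry of $R_V$ has absolute value at most $p^{-1/4}$.
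\end{itemize}
\end{lemma}

A solve imposes linear equations on $\Phi$. Conditioning on its answer also introduces a determinant, because the equations were selected by $\Phi$ itself. The \emph{full record} is the record together with the coefficient vectors $a^{(s)}=\Phi^+y_s$.

\begin{lemma}\label{lem:posterior}
Given the full record of an experiment, $\Phi$ lies in the affine space
\[
\mathcal F=\{\Phi:\ \Phi a^{(s)}=y_s,\ \Phi^\top\lambda_s=0\ \text{for all }s\}.
\]
The conditional density of the labels, $S_1,\dots,S_k$ and $\Phi\in\mathcal F$ is proportional to their prior density given $c$, restricted to labels that agree with the look-ups, and multiplied by
\[
J=\prod_s\det(\Phi^\top W_s\Phi)^{\epsilon_s}.
\]
The product is over the nonsingular solves, and $\epsilon_s\in\{0,\frac12,1\}$ is determined by the full record.
\end{lemma}

The next lemma explains why we track $\psi_l$. Its correlations control the other ones that we need, even for an observer who knows $V$ completely.

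\begin{lemma}\label{lem:score}
Let $2\le l\le k$, and let $u\in\R^p$ be a Borel function of $V$, $c$ and all the labels. On $\mathcal E$, outside an event of probability $k^{-7}$,
\begin{align}
\big|d\,\ip{\Phi^+u}{v_l}-\ip{P_Vu}{\bar\psi_l}\big|&\le k^{C}\|u\|,\label{eq:score1}\\
\big|\ip{u}{\Theta_l^{-1}S_l}-\ip{R_Vu}{\bar\psi_l}\big|&\le k^{C}\|u\|.\label{eq:score2}
\end{align}
\end{lemma}

When a single vector $S_l$ varies, each determinant in $J$ is a nonnegative quadratic. Such factors can be controlled whatever their coefficients are. This is why no condition number enters the result.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a nondegenerate Gaussian measure on a Euclidean space, and let $\|\cdot\|_\mu$ be the $L^2(\mu)$ norm. Let $J=\prod_{s}q_s^{\epsilon_s}$ have at most $k$ factors, where each $q_s\not\equiv0$ is a nonnegative polynomial of degree at most two and $\epsilon_s\in\{0,\frac12,1\}$. Let $\mu_J$ be the probability measure proportional to $J\mu$.
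\begin{itemize}
\item[(a)] With $\bar J=\prod_s(\E_\mu q_s)^{\epsilon_s}$, we have $C^{-k}\bar J\le\E_\mu J\le\|J\|_\mu\le(Ck)^k\bar J$.
\item[(b)] A real polynomial $f$ of degree at most three satisfies $\mu_J(|f|>k^3\|f\|_\mu)\le k^{-7}$.
\item[(c)] A vector-valued polynomial $h$ of degree at most two satisfies $\mu_J(\|h\|<k^{-72}\|h\|_\mu)\le k^{-7}$.
\end{itemize}
\end{lemma}

These tools bound the effect of one solve on a layer whose neighbours are still hidden.

\begin{lemma}\label{lem:step}
There is a constant $C_1\ge1$ with the following property. Let $2\le l\le k$ and $K\ge k$. Consider an experiment with at most $K$ look-ups. Let a vector $u$ and one further solve be Borel functions of its record. Outside an event of probability $k^{-5}$, if $\mathcal E$ holds and $\alpha_{l-1},\alpha_l,\alpha_{l+1}\le K$, then
\begin{itemize}
\item[(a)] $\|P_Xv_l\|\le K^{C_1}/\sqrt p$;
\item[(b)] $|\ip{u}{\psi_l}|\le k^{C_1}\|u\|+K^{C_1}\|u\|_\infty$;
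\item[(c)] after the further solve, $\alpha_l\le K^{C_1}$.
\end{itemize}
\end{lemma}

We take $C_1$ at least as large as the exponent in Lemma~\ref{lem:score}. Iterating part (c) alone would require a dimension doubly exponential in $k$. However, the first term of part (b) does not depend on $K$, so spread-out vectors have small correlation with $\psi_l$. By \eqref{eq:score2}, a concentrated vector can be exchanged for its reflection, which is spread out. This restores the original bound on the exposure after each step.

\begin{lemma}\label{lem:reset}
Put $K_0=k^{C_1+5}$ and $C_2=4(2C_1^3+C_1+4)$. Let $4\le l\le k$, $K\ge k$ and $p\ge K^{C_2}$. Consider an experiment with fewer than $k$ solves and no look-ups. Outside an event of probability $Ck^{-4}$, if $\mathcal E$ holds and $\alpha_j\le K$ for $|j-l|\le3$, then $\alpha_l\le K_0$.
\end{lemma}

\begin{proof}
Choose an orthonormal basis of $Y+\Lambda$ as a function of the record, and let $u$ be one of its at most $2k$ vectors. Let $H=\{i:|u_i|>K^{-C_1}\}$, so that $|H|\le K_1:=K^{2C_1}$. Let $u_H$ agree with $u$ on $H$ and vanish elsewhere. Lemma~\ref{lem:step}(b) gives
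\[
|\ip{u-u_H}{\psi_l}|\le k^{C_1}+1 .
\]
For the remaining part put $e=\Omega_lu_H$, which has norm at most $\kappa$. Since $\ip{u_H}{\psi_l}=\ip{e}{\Theta_l^{-1}S_l}$, inequality \eqref{eq:score2} gives
\[
|\ip{u_H}{\psi_l}|\le|\ip{R_Ve}{\bar\psi_l}|+\kappa k^{C_1}.
\]

Now extend the experiment. Look up the labels of layer $l$ on $H$, which determines $e$, and then make the solve $(I,e)$. The vector $R_Ve$ is a function of the extended record. By Lemma~\ref{lem:step}(c), the extended experiment has $\alpha_j\le K_2:=K_1^{C_1}$ for $|j-l|\le2$. By Lemma~\ref{lem:geometry}(c), $\|R_Ve\|_\infty\le\kappa\sqrt{K_1}\,p^{-1/4}$. Applying Lemma~\ref{lem:step}(b) to the extended experiment, at the layers $j$ with $|j-l|\le1$, we get
\[
|\ip{R_Ve}{\bar\psi_l}|\le\kappa k^{C_1}+K_2^{C_1}\kappa\sqrt{K_1}\,p^{-1/4}\le\kappa k^{C_1}+1 .
\]
Hence $|\ip{u}{\psi_l}|\le3k^{C_1+4}$ for every basis vector, and $\alpha_l\le3\sqrt{2k}\,k^{C_1+4}\le K_0$. Each basis vector used a bounded number of exceptional events, each of probability at most $k^{-5}$.
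\end{proof}

We can now carry out the induction over the solves.

\begin{lemma}\label{lem:final}
Let $1\le t\le k/6$, and consider an experiment with $t$ solves and no look-ups. With probability at least $0.9$, the event $\mathcal E$ holds and
\[
\|y-c\|_1\ge\frac{c_1p}{5\sqrt t}\qquad\text{for every }y\in Y .
\]
\end{lemma}

\begin{proof}
Take $C_0\ge(C_1+5)C_1C_2$, so that Lemma~\ref{lem:reset} applies with $K=K_0^{C_1}$. We claim that after $s$ solves, $\alpha_l\le K_0$ for all $l\ge4s+1$. This is trivial for $s=0$. Suppose it holds for $s$. After the next solve, Lemma~\ref{lem:step}(c) gives $\alpha_l\le K_0^{C_1}$ for $l\ge4s+2$. Lemma~\ref{lem:reset} then gives $\alpha_l\le K_0$ for $l\ge4s+5$, which proves the claim.

After $t$ solves, apply Lemma~\ref{lem:step}(a) with $l=4t+2\le k$. It gives $\|P_Xv_l\|\le K_0^{C_1}/\sqrt p\le1/(4k)$. All exceptional events together, including the complement of $\mathcal E$, have probability at most $1/k+Ck^{-2}\le0.1$.

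Let $y=\Phi a$ with $a\in X$, set $a_0=1$, and define $\rho$ as in Lemma~\ref{lem:geometry}. Then $|a_l+a_{l+1}|\le2\|P_Xv_l\|\|a\|\le\rho$, and therefore
\[
2=2\sum_{j<l}(a_j-a_{j+1})+(a_l-a_{l+1})+(a_l+a_{l+1})\le(2\sqrt l+2)\rho .
\]
As $l\le6t$, we get $\rho\ge1/(5\sqrt t)$. Lemma~\ref{lem:geometry}(a) finishes the proof.
\end{proof}

\begin{them}\label{thm:main}
There are absolute constants $c_0>0$ and $C_3$ such that the following holds. Let $T\ge1$ and $\gamma,D>0$. Let $p\ge(2T)^{C_3}$ be even and let $d=p/2$. For every randomized method that makes at most $T$ solves, there is an instance of \eqref{eq:P} whose minimizers all satisfy $\|y^*-y_0\|\le D$ and on which, with probability at least $0.9$,
\[
\Err(\hat x,\hat y)\ \ge\ c_0\,\frac{\gamma D}{T}\qquad\text{and}\qquad\|F\hat x-c\|_1\ \ge\ 2\min_x\|Fx-c\|_1 .
\]
In particular, the minimax expected error in these dimensions is $\Theta(\gamma D/T)$.
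\end{them}

\begin{proof}
Put $t=2T+1$ and $k=C_4t$, where $C_4\ge(30/c_1)^2$ is a large integer. Choose $C_3$ so that $p\ge k^{C_0}$, and draw the instance from Algorithm~\ref{alg:instance}.

On $\mathcal E$, the choice $a_l=1-l/(k+1)$, $a^\circ=0$ has $\rho^2=1/(k+1)$. Hence
\begin{equation}\label{eq:opt}
\min_x\|Fx-c\|_1\le3p/\sqrt k .
\end{equation}
If $\|\Phi a-c\|_1\le4p/\sqrt k$, then $\rho\le4/(c_1\sqrt k)$, while $\|\Phi a\|\le8k\sqrt p\,\rho$. Thus
\begin{equation}\label{eq:radius}
\|Fx-c\|_1\le4p/\sqrt k\quad\Longrightarrow\quad\|Fx\|\le D_0:=32\sqrt{kp}/c_1 .
\end{equation}
Multiplying $c$ by $D/D_0$ rescales both distances and errors, so we may assume $D=D_0$.

Fix the seed of the method and append a solve that returns $F\hat x$. After padding with trivial solves, this is an experiment with $t$ solves in which $F\hat x\in Y$. By Lemma~\ref{lem:final}, with probability at least $0.9$ the event $\mathcal E$ holds and
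\begin{equation}\label{eq:out}
\|F\hat x-c\|_1\ge6p/\sqrt k .
\end{equation}
Averaging over the seed, we find one instance satisfying \eqref{eq:opt} and \eqref{eq:radius} on which \eqref{eq:out} has probability at least $0.9$. This gives the factor two. By \eqref{eq:err}, it also gives
\[
\Err(\hat x,\hat y)\ge\frac{\gamma}{\sqrt p}\cdot\frac{3p}{\sqrt k}=\frac{3c_1}{32}\cdot\frac{\gamma D_0}{k}\ge\frac{c_1}{32C_4}\cdot\frac{\gamma D_0}{T}.\qedhere
\]
\end{proof}

Theorem~\ref{thm:main} bears on the bound \eqref{eq:source} in three ways.
\begin{itemize}
\item \emph{The constraint term.} ASVRG-ADMM makes $T=O(mN)$ solves. Our instances have $L=0$ and $\Delta_0\le\gamma D$. For $\chi=0$, $\gamma=D$ and $N\ge m$, the bound \eqref{eq:source} is therefore $O(\gamma D/(mN))$, and this order cannot be lowered.
\item \emph{The stored inverse.} Refactorizing in a new metric at every step gains at most a constant factor in the worst case over all dimensions.
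\item \emph{Bounded domains.} The analysis in \cite{zhang} confines $y$ to a bounded set. We may confine it to the ball of radius $D$ around $y_0$. This changes neither the minimizers nor the lower bound.
\end{itemize}

\subsection{Discussion on the parameters}

Theorem~\ref{thm:main} places no bound on $\|F\|_2$, which does not appear in \eqref{eq:source} when $\chi=0$. The difficulty does not come from bad conditioning. It persists when $F^\top F=I$, in which case the two variants of \eqref{eq:source} have the same order.

\begin{cor}
Theorem~\ref{thm:main} also holds for matrices with $F^\top F=I$ in place of $F=[G;I]$, if a solve returns $x$ and $Fx$ for the minimizer of
\[
\tfrac\eta2\|x\|^2-\ip{b}{x}+\tfrac12\ip{Fx}{WFx}-\ip{u}{Fx},\qquad\eta\ge0,\quad W\succeq0 .
\]
\end{cor}

\begin{proof}
Let $F$ be a uniformly random isometry from $\R^d$ onto $V$. We sample it gradually, keeping the subspace $X_0$ on which it is already defined. To extend $F$ to a new unit vector orthogonal to $X_0$, we need a uniform unit vector of $V$ orthogonal to $FX_0$. One solve provides it, by projecting a Gaussian vector onto $V$. So $Fb$ costs one solve. The vector $y=Fx$ is then the answer to the solve $(W+\eta I,u+Fb)$. We obtain $x$ by giving the new direction of $y$, if there is one, a uniform unit preimage orthogonal to $X_0$. A last solve gives $F\hat x\in Y$. The total is at most $2T+1$ solves, and the proof of Theorem~\ref{thm:main} applies.
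\end{proof}

The same instance shows that exact Newton systems do not improve the dimension-free accelerated rate for smooth problems. Let $h_L(y)=\min_z\{\|z\|_1+\frac L2\|y-z\|^2\}$ be the Huber loss, which is $L$-smooth.

\begin{cor}
Let $T,p,d$ be as in Theorem~\ref{thm:main}. There are $L,D>0$ such that every randomized method with $T$ solves has, on some instance of $\min_xh_L(Fx-c)$ with $\|Fx^*\|\le D$, objective error $\Omega(LD^2/T^2)$ with probability at least $0.9$.
\end{cor}

\begin{proof}
Take $L=\sqrt k$ and $D=D_0$. Then $0\le\|y\|_1-h_L(y)\le p/(2\sqrt k)$. By \eqref{eq:opt} and \eqref{eq:radius}, every minimizer has $\|Fx^*\|\le D$. By \eqref{eq:opt} and \eqref{eq:out}, the error is at least $2p/\sqrt k=\Omega(LD^2/T^2)$.
\end{proof}

The exponent $C_3$ produced by the proof is large, and we have not optimized it. It cannot be smaller than three, because of the factor-two conclusion and the algorithm of \cite{enevladu}. Each right-hand side counts as one solve, so the theorem does not cover methods that read the entries of $F$ or of a factorization. It also does not cover the case where $G$ is promised to be the incidence matrix of a graph.

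\section{Conclusion}

We determined the dimension-free rate of randomized methods that access a linear constraint through exact solves in arbitrary metrics. It is $\Theta(\gamma D/T)$, already for the $\ell_1$ regularizer and in polynomial dimension. The constraint term of accelerated stochastic ADMM is therefore optimal in this model. The smallest dimension in which the lower bound holds remains open.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:geometry}}

\begin{proof}
Each probabilistic statement below fails with probability at most $k^{-2}$ when $C_0$ is large. We let $\mathcal E$ be their intersection.

The matrix $\Gamma'=[U_0,\Gamma]$ is standard Gaussian of size $p\times(d+1)$, so $\|\Gamma'\|_2\le2\sqrt p$. For a fixed unit vector $w$, the volume of the $\ell_1$ ball gives $\Pr(\|\Gamma'w\|_1\le\tau p)\le(3\tau)^p$. The unit sphere has a $\tau/4$-net with at most $(12/\tau)^{d+1}$ points. For a small absolute $\tau$, a union bound therefore gives
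\[
\tfrac\tau2\,p\|w\|\le\|\Gamma'w\|_1\le2p\|w\|\qquad\text{for all }w .
\]

An entry of $S_l$ has variance one, fourth moment at most $3\kappa$, and mean absolute value at most $1.6k^{-2}$. Let $S=[S_1,\dots,S_k]$. Then $\E\|S^\top S-pI\|_F^2\le Ck^2\kappa p$. Chebyshev's inequality gives $\|S\|_2\le2\sqrt p$, and $\|S_l\|_1\le2p/k^2$ for all $l$.

Since $a_{k+1}=0$, we have $|a_l|\le\sqrt{k+1}\,\rho$ and hence $\|a\|\le2k\rho$. The last sum in \eqref{eq:chain} thus has $\ell_1$ norm at most $3p\rho/\sqrt k$. The other terms equal $\Gamma'w$ for a vector with $\rho/2\le\|w\|\le\rho$. This proves (a) with $c_1=\tau/8$. The bound on $\|\Phi\|_2$ follows from \eqref{eq:chain}. The bound on $\|\Phi^+\|_2$ follows from (a) with $a_0=0$. This proves (b).

For (c), let $P_1$ project onto the range of $\Phi_1$. All entries of $\Phi_1$ are at most $C\sqrt{\kappa\log p}$ in absolute value. By (b), all entries of $P_1$ are then at most $Ck^3\kappa(\log p)/p$ in absolute value. Given $\Phi_1$, the matrix $P_V-P_1$ projects onto a uniform $(d-k)$-dimensional subspace of the kernel of $P_1$. Its mean is $\frac{d-k}{p-k}(I-P_1)$, and each entry is a $2$-Lipschitz function of a uniform rotation. By concentration on the rotation group, all entries are within $p^{-1/3}$ of their means. Since $\frac{d-k}{p-k}=\frac12+O(k/p)$, part (c) follows.
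\end{proof}

\subsection{Proof of Lemma \ref{lem:posterior}}

\begin{proof}
We use induction on the actions. At the start the claim holds by \eqref{eq:Phi}, since $Q$ is invertible. A look-up only restricts the labels. Consider a solve $(W,u)$, and let $\mathcal F$ be the current affine space. If $\det(\Phi^\top W\Phi)$ vanishes on all of $\mathcal F$, the answer carries no information. Otherwise it is nonzero almost everywhere on $\mathcal F$. It then suffices to write Lebesgue measure on $\mathcal F$ as a mixture, over the answers $(a,y)$, of $\det(\Phi^\top W\Phi)^\epsilon$ times Lebesgue measure on the new affine space.

In an orthonormal basis adapted to $X\oplus X^\perp$, write $\Phi=[Y_0,EZ]$. Here $Y_0$ is fixed, the columns of $E$ are an orthonormal basis of $\Lambda^\perp$, and $Z$ is a free matrix with $d'=d-\dim X$ columns. Minimize first over the coefficients in $X$. The remaining coefficient vector $\xi$ then minimizes
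\[
\tfrac12\ip{Z\xi}{MZ\xi}-\ip{b}{Z\xi},
\]
where $M\succeq0$ is a Schur complement and $M,b$ are fixed. The determinant is a constant multiple of $\Delta(Z)=\det(Z^\top MZ)$. Put $\zeta=Z\xi$ and $r=b-M\zeta=E^\top\lambda$. Knowing $(a,y)$ is equivalent to knowing $(\xi,\zeta)$, and the new affine space is $\{Z:Z\xi=\zeta,\ Z^\top r=0\}$.

If $b=0$, then $\xi$, $\zeta$ and $r$ vanish, and we take $\epsilon=0$. If $b\ne0$, then $\xi\ne0$ almost everywhere. Since $r$ is a rational function of $Z$, there are two cases.

\emph{Case 1: $r\ne0$ almost everywhere.} On the set where $\Delta$, $\xi$ and $r$ are nonzero, consider the coarea measure
\[
\delta\big(Z^\top(b-MZ\xi)\big)\,dZ\,d\xi .
\]
Integrating over $\xi$ first gives $dZ/\Delta(Z)$. Alternatively, fix $\xi$ and use as coordinates $\zeta=Z\xi$ and the restriction $Z_\perp$ of $Z$ to $\xi^\perp$. Up to factors depending only on $\xi$, the equations become
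\[
\ip{\zeta}{b-M\zeta}=0,\qquad Z_\perp^\top r=0 .
\]
The first involves only $\zeta$. Its gradient $b-2M\zeta$ is nonzero at a solution, since otherwise $\ip{\zeta}{M\zeta}=0$ and hence $b=0$. The second is linear in $Z_\perp$, with Jacobian $\|r\|^{d'-1}$, which depends only on $\zeta$. So $dZ/\Delta(Z)$ is a mixture over $(\xi,\zeta)$ of Lebesgue measures on the new affine spaces. We take $\epsilon=1$.

\emph{Case 2: $r$ vanishes identically.} Then $b\in M\,\mathrm{range}(Z)$ for almost every $Z$. If $M$ had rank greater than $d'$, this would be a generic proper subspace of the range of $M$, and it would miss $b$. So $M$ has rank $d'$. Write $M=M_0^\top M_0$ and $b=M_0^\top b_0$, where $M_0$ has $d'$ rows. The equation for $\xi$ is $M_0Z\xi=b_0$. Its Jacobian in $\xi$ is $|\det(M_0Z)|=\Delta(Z)^{1/2}$, and for fixed $\xi$ it involves only $\zeta$. The same computation gives $\epsilon=\frac12$.
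\end{proof}

\subsection{Proof of Lemma \ref{lem:score}}

\begin{proof}
Assume $\|u\|\le1$, and put $y=P_Vu$ and $a=\Phi^+u$. We write $\approx$ between two quantities if, on $\mathcal E$, they differ by at most $k^C$ outside an event of probability $k^{-8}$. Since $l\ge2$, the definitions of $v_j$ and $v_j^-$ give
\begin{equation}\label{eq:frame}
\sum_{j=1}^k\big(\ip{v_j}{v_l}v_j+\ip{v_j^-}{v_l}v_j^-\big)=v_l .
\end{equation}
Define
\[
\beta=\sum_{j=1}^k\big(\ip{v_j}{v_l}\Theta_j^{-1}S_j+\ip{v_j^-}{v_l}U_j\big)=\Phi v_l-\bar\psi_l .
\]

\emph{Step 1: $\ip{u}{\Theta_l^{-1}S_l}\approx\ip{u}{\beta}$.} Condition on the labels and on $c$. The vector $\Theta_l^{-1}S_l-\beta$ is centered Gaussian, with independent entries of variance at most $C\kappa$. By \eqref{eq:Phi} and \eqref{eq:frame}, it is uncorrelated with $\Phi$. It is therefore independent of $\Phi$, and hence of $u$. Chebyshev's inequality gives the claim.

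\emph{Step 2: $\ip{y}{\beta}\approx d\ip{a}{v_l}$.} Condition also on $V$, which fixes $y$. Write $\Phi=OM$, where $O$ is an orthonormal basis of $V$ and $M\in\R^{d\times d}$. The Blaschke--Petkantschin formula \cite[Section 7.2]{sw} states that $d\Phi$ is proportional to $|\det M|^{p-d}\,dM\,dV$, where $dV$ is the uniform measure on subspaces. So the conditional density $\pi$ of $(S_1,\dots,S_k,M)$ is proportional to the prior Gaussian density times $|\det M|^{d}$.

Add $\tau\ip{v_j}{v_l}y$ to each $S_j$ and $\tau\ip{v_j^-}{v_l}y$ to each $U_j$, $j\ge1$. By \eqref{eq:frame}, this adds $\tau yv_l^\top$ to $\Phi$. It is thus a translation of $(S_1,\dots,S_k,M)$ in a fixed direction, and it multiplies $\det M$ by $1+\tau\ip{a}{v_l}$. The derivatives in this direction satisfy
\[
\partial\log\pi=-\ip{y}{\beta}+d\ip{a}{v_l},\qquad-\partial^2\log\pi\le\kappa+d\ip{a}{v_l}^2 .
\]
The density $\pi$ is twice continuously differentiable, and its derivatives decay rapidly. Hence $\int\partial^2\pi=0$, which means $\E(\partial\log\pi)^2=-\E\,\partial^2\log\pi$.

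To bound the last expectation without conditioning, write $\Phi=\widetilde\Gamma Q$. By \eqref{eq:Phi}, $\widetilde\Gamma$ is $\Gamma$ plus an independent matrix. For a unit vector $w$, the number $\|(\widetilde\Gamma^+)^\top w\|^{-1}$ is the distance from $\widetilde\Gamma w$ to $\widetilde\Gamma(w^\perp)$. Its square is conditionally a noncentral chi-square variable with $p-d+1=d+1$ degrees of freedom. Thus $\E\|(\widetilde\Gamma^+)^\top w\|^2\le1/(d-1)$, and
\[
\E\ip{a}{v_l}^2\le\E\|(\Phi^+)^\top v_l\|^2\le\frac{4k^2}{d-1}.
\]
So $\E(\partial\log\pi)^2\le2\kappa$, and Chebyshev's inequality applies.

\emph{Step 3: $\ip{y}{\Phi v_l}\approx p\ip{a}{v_l}$.} Let $a'$ be the first $k$ coordinates of $a$, and regard $v_l$ as a vector in $\R^k$. The difference of the two sides is
\[
\ip{a'}{(\Phi_1^\top\Phi_1-pI)v_l}+\ip{\Phi_2a^\circ}{\Phi_1v_l}.
\]
On $\mathcal E$ we have $\|a\|\le Ck/\sqrt p$. By \eqref{eq:frame}, the vector $(\Phi_1^\top\Phi_1-pI)v_l$ is a sum of $p$ independent centered vectors. Its second moment is at most $Ck\kappa p$, which controls the first term.

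For the second term, condition on everything except $P_1\Phi_2$, where $P_1$ projects onto the range of $\Phi_1$. This fixes $V$ and $y$. It also fixes $a^\circ$, which solves $(I-P_1)\Phi_2a^\circ=(I-P_1)y$. The second term is then centered Gaussian with standard deviation $\|a^\circ\|\|\Phi_1v_l\|$. On $\mathcal E$ this is at most $Ck$.

Subtracting Step 2 from Step 3 gives $\ip{y}{\bar\psi_l}\approx d\ip{a}{v_l}$, which is \eqref{eq:score1}. Together with Step 2, this shows that $\ip{y}{\beta}$ is within $k^C$ of $\ip{y}{\bar\psi_l}$. Since $u-y$ is orthogonal to $\Phi v_l$, we have $\ip{u-y}{\beta}=-\ip{u-y}{\bar\psi_l}$. Adding these relations and using Step 1 gives \eqref{eq:score2}, because $R_Vu=y-(u-y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:tilt}}

We use two standard facts about a real polynomial $f$ of degree at most $r\le4$ under a Gaussian measure. Hypercontractivity \cite{bogachev} gives $\mu(|f|>\tau\|f\|_\mu)\le C\exp(-\tau^{2/r}/C)$. The Carbery--Wright inequality \cite{cw} gives $\mu(|f|<\tau\E_\mu|f|)\le C\tau^{1/r}$.

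\begin{proof}
(a) Each $q_s$ is a sum of squares of affine functions. A nonzero affine function $f$ satisfies $\|f^2\|_{L^{2k}}\le Ck\,\E f^2$ and $\E\log f^2\ge\log\E f^2-C$. Both bounds pass to $q_s$, by the triangle inequality and by concavity of the logarithm. H\"older's inequality now gives the upper bound, and Jensen's inequality gives the lower bound.

(b) By (a) and Cauchy--Schwarz, $\mu_J(\mathcal A)\le(Ck)^k\mu(\mathcal A)^{1/2}$ for every event $\mathcal A$. The event in question has $\mu$-probability at most $C\exp(-k^2/C)$.

(c) Let $\bar z+\xi$ and $\bar z+\xi'$ be independent samples of $\mu$, where $\bar z$ is the mean. Put $z_\theta=\bar z+\xi\cos\theta+\xi'\sin\theta$. For each $\theta$, the points $z_\theta$ and $z_{\theta+\pi/2}$ are independent samples of $\mu$.

The function $J(z_\theta)^2$ is a trigonometric polynomial of degree at most $4k$. By Bernstein's inequality, it stays above half its maximum on an arc of length $1/(4k)$. So $\max_\theta J(z_\theta)$ is at most $Ck$ times the average of $J(z_\theta)$.

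A real trigonometric polynomial of degree at most two is smaller in absolute value than $\tau$ times its maximum absolute value only on a set of measure $C\tau^{1/4}$. To see this, factor it into at most four linear factors in $e^{i\theta}$. The same bound holds for $\|h(z_\theta)\|$, by taking the component of $h$ along its largest value on the circle.

Averaging over $\theta$, we obtain
\[
\E\Big[J(z_0)\,\mathbf 1\{\|h(z_0)\|<\tau\|h(z_{\pi/2})\|\}\Big]\le C\tau^{1/4}\,\E\max_\theta J(z_\theta)\le Ck\tau^{1/4}\,\E_\mu J .
\]
The point $z_{\pi/2}$ is independent of $z_0$. By the Carbery--Wright inequality for $\|h\|^2$, it satisfies $\|h(z_{\pi/2})\|<\tau\|h\|_\mu$ with probability at most $C\tau^{1/2}$. Hence $\mu_J(\|h\|<\tau^2\|h\|_\mu)\le Ck\tau^{1/4}$ for $\tau\le1$. Take $\tau=k^{-36}$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}

\begin{proof}
We drop the index $l$ from $S_l,\Theta_l,\Omega_l,\psi_l,v_l$, and write $\omega_i=\Omega_{ii}$. Note that $\kappa\le K^4$.

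\emph{Step 1: what the record has measured.} The hypothesis gives $\|P_{Y+\Lambda}\bar\psi_l\|\le K$. Apply \eqref{eq:score1} to an orthonormal basis of $Y$, and \eqref{eq:score2} to an orthonormal basis of $\Lambda$. Both bases are chosen as functions of the record. We have $\|\Phi\|_2\le4\sqrt p$, $R_V=-I$ on $\Lambda$, and $S=\psi+\Theta^{-1}S$. Outside an event of probability $2k^{-6}$, it follows that
\[
\|P_Xv\|\le K^C/\sqrt p,\qquad\|P_\Lambda S\|\le K^C .
\]
This proves (a). Now define
\[
s=P_\Lambda S,\qquad z=P_\Lambda^\perp S,\qquad w=Q^{-\top}P_Xv,\qquad\Gamma_0=\Gamma+zw^\top,\qquad b=\Gamma_0w .
\]
By Lemma~\ref{lem:geometry}(b),
\begin{equation}\label{eq:small}
\|s\|+\sqrt p\,\|w\|+\|b\|\le K^C .
\end{equation}

\emph{Step 2: the conditional law of the layer.} Condition on the full record, on $(\Theta_j,S_j)$ for $j\ne l$, on $s$, and on $\Gamma_0$. Call these the \emph{frozen data}. They determine $u$, the further solve, and whether \eqref{eq:small} holds. From now on we assume only \eqref{eq:small}. We do not condition on $\mathcal E$ or on the exposures.

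The remaining variables are $\Theta$ and $z\in\Lambda^\perp$. By \eqref{eq:Phi},
\begin{equation}\label{eq:slice}
\Phi=\Phi_0+z\,(P_X^\perp v)^\top
\end{equation}
with $\Phi_0$ frozen. This matrix lies in $\mathcal F$ for every $z\in\Lambda^\perp$. The change of variables from $(S,\Gamma)$ to $(s,z,\Gamma_0)$ is linear, so Lemma~\ref{lem:posterior} shows that $(\Theta,z)$ has density proportional to
\begin{equation}\label{eq:law}
\pi_0(\Theta)\det(\Theta)^{-1/2}\exp\Big(-\tfrac12\ip{s+z}{\Theta^{-1}(s+z)}+\ip{b}{z}-\tfrac12\|w\|^2\|z\|^2\Big)J(z).
\end{equation}
Here $\pi_0$ is the prior of the labels given the look-ups. After a change of basis in $\R^d$, only one column in \eqref{eq:slice} varies. Each determinant in $J$ is therefore a nonnegative polynomial of degree at most two in $z$, with frozen coefficients.

Given $\Theta$, the law of $z$ is thus $\mu_J$, for a Gaussian measure $\mu=\mathcal N(\bar z,\Sigma)$ on $\Lambda^\perp$. Its parameters satisfy
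\begin{equation}\label{eq:moments}
\|\bar z\|\le K^C,\qquad K^{-C}P_\Lambda^\perp\preceq\Sigma\preceq\kappa P_\Lambda^\perp,\qquad\|\Sigma-\Theta\|_F\le K^C .
\end{equation}
The first two bounds are read off from \eqref{eq:small} and \eqref{eq:law}. For the third, let $\widetilde\Theta=(\Theta^{-1}+\|w\|^2I)^{-1}$. Then $\|\widetilde\Theta-\Theta\|_F\le\kappa^2\|w\|^2\sqrt p$. The matrix $\Sigma$ is the covariance of $\mathcal N(0,\widetilde\Theta)$ conditioned to lie in $\Lambda^\perp$. So $\widetilde\Theta-\Sigma$ has rank at most $k$ and norm at most $\kappa$.

\emph{Step 3: cancellation over the labels.} We claim that the conditional law of $\Theta$ has density at most $\exp(K^C)$ with respect to $\pi_0$. Integrate \eqref{eq:law} over $z$. Apart from $\pi_0(\Theta)$ and a constant, the result is a product of three factors.
\begin{itemize}
\item The first is the density at $s$ of the projection of $\mathcal N(0,\Theta)$ onto $\Lambda$. It lies between $\exp(-K^C)$ and $\exp(K^C)$, because $\dim\Lambda\le k$ and $\kappa^{-1}I\preceq\Theta\preceq\kappa I$.
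\item The second is the mean of $\exp(\ip bz-\frac12\|w\|^2\|z\|^2)$ for $s+z\sim\mathcal N(0,\Theta)$ given $s$. It obeys the same bounds. For the upper bound, drop the negative term. For the lower bound, use Jensen's inequality and $p\|w\|^2\le K^C$.
\item The third is $\E_\mu J$. For an affine function $f$ on $\Lambda^\perp$, \eqref{eq:moments} shows that $\E_\mu f^2$ is within a factor $K^C$ of $f(0)^2+\|\nabla f\|^2$. So the mean of each nonnegative quadratic in $J$ varies with $\Theta$ by at most a factor $K^C$. By Lemma~\ref{lem:tilt}(a), $\E_\mu J$ varies by at most a factor $\exp(K^C)$.
\end{itemize}
This proves the claim.

Under $\pi_0$, at most $K$ of the $\omega_i$ are fixed, and the others are independent and centered. All are at most $\kappa$ in absolute value. Let $t_1,\dots,t_p$ be frozen vectors in a Euclidean space, and let $\sigma^2=\sum_i\|t_i\|^2$. The bounded differences inequality gives
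\[
\pi_0\Big(\Big\|\sum_i\omega_it_i\Big\|>\kappa\sigma(\sqrt K+1+r)\Big)\le e^{-2r^2}.
\]
Take $r$ to be a large power of $K$ and use the claim. Outside an event of conditional probability $k^{-7}$,
\begin{equation}\label{eq:labels}
\Big\|\sum_i\omega_it_i\Big\|\le K^C\Big(\sum_i\|t_i\|^2\Big)^{1/2}.
\end{equation}

\emph{Step 4: proof of (b).} Write $z=\bar z+\xi$, so that
\begin{equation}\label{eq:psi}
\psi=\Omega\Theta^{-1}(s+\bar z)+\Omega\Theta^{-1}\xi .
\end{equation}
Under $\mu$, the variable $\ip{u}{\Omega\Theta^{-1}\xi}$ is centered with variance at most $\kappa^3\|u\|^2$. By Lemma~\ref{lem:tilt}(b), its absolute value is at most $k^9\|u\|$ outside an event of probability $k^{-7}$.

The mean $\bar z$ maximizes the exponent of \eqref{eq:law} over $\Lambda^\perp$. Hence the vector
\[
\zeta=\Theta^{-1}(s+\bar z)+\|w\|^2\bar z
\]
lies in the frozen subspace $\Lambda'=\Lambda+\R b$. Its norm is at most $K^C$. Apply \eqref{eq:labels} with $t_i=u_iP_{\Lambda'}e_i$, for which $\sum_i\|t_i\|^2\le(k+1)\|u\|_\infty^2$. This gives $|\ip{u}{\Omega\zeta}|\le K^C\|u\|_\infty$. Finally,
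\[
\|w\|^2|\ip{u}{\Omega\bar z}|\le K^C\|u\|/p\le K^C\|u\|_\infty .
\]
Together with \eqref{eq:psi}, these bounds prove (b).

\emph{Step 5: quadratic maps.} Let $h:\Lambda^\perp\to\R^p$ be a polynomial of degree at most two with frozen coefficients. We show that, outside an event of probability $4k^{-7}$,
\begin{equation}\label{eq:quad}
|\ip{h(z)}{\psi}|\le K^C\|h(z)\| .
\end{equation}
Extend $h$ to $\R^p$ by composing it with $P_\Lambda^\perp$, and write
\[
h(z)=h_0+h_1z+h_2[zz^\top-I],\qquad|h|^2:=\|h_0\|^2+\|h_1\|_F^2+\|h_2\|_F^2 .
\]
Here $h_2$ is a three-index tensor, symmetric in its last two indices, and the brackets contract those indices. Two applications of \eqref{eq:labels} give
\begin{equation}\label{eq:contract}
\|h_2[\Omega]\|\le K^C\|h_2\|_F,\qquad\Big|\sum_i\omega_i(h_1)_{ii}\Big|+\Big\|\sum_i\omega_i(h_2)_{ii\,\cdot}\Big\|\le K^C|h| .
\end{equation}
Fix labels that satisfy \eqref{eq:contract}.

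We first bound $\|h(z)\|$ from below. Expanding around the mean gives $h=h_0'+h_1'\xi+h_2[\xi\xi^\top-\Sigma]$, where
\[
h_1'\xi=h_1\xi+2h_2[\bar z\xi^\top],\qquad h_0'=h_0+h_1\bar z+h_2[\bar z\bar z^\top+\Omega+\Sigma-\Theta].
\]
The three terms are orthogonal in $L^2(\mu)$. By \eqref{eq:moments}, each of $\|h_2\|_F$, $\|h_1'\|_F$ and $\|h_0'\|$ is at most $K^C\|h\|_\mu$. Solving for $h_1$ and then for $h_0$, with \eqref{eq:moments} and \eqref{eq:contract}, gives $|h|\le K^C\|h\|_\mu$. By Lemma~\ref{lem:tilt}(c), outside an event of probability $k^{-7}$,
\begin{equation}\label{eq:lower}
|h|\le K^C\|h(z)\| .
\end{equation}

Next we bound the cubic polynomial $\ip{h}{\psi}$ from above. By \eqref{eq:moments} and \eqref{eq:contract}, both $h$ and its Jacobian $\nabla h$, measured in the Frobenius norm, have $L^2(\mu)$ norm at most $K^C|h|$. The first term of \eqref{eq:psi} has norm at most $K^C$, so it contributes at most $K^C|h|$ to $\|\ip h\psi\|_\mu$.

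For the second term, write $\xi=\Sigma^{1/2}\xi_0$ with $\xi_0$ standard Gaussian, and set $\varphi(\xi_0)=\Sigma^{1/2}\Theta^{-1}\Omega\,h(\bar z+\xi)$. The contribution is $\ip{\varphi}{\xi_0}$. Gaussian integration by parts gives
\[
\E\big(\ip{\varphi}{\xi_0}-\operatorname{div}\varphi\big)^2=\E\|\varphi\|^2+\E\tr\big((\nabla\varphi)^2\big)\le K^C|h|^2 .
\]
Moreover,
\[
\operatorname{div}\varphi=\tr(\Omega\nabla h)+\tr\big((\Sigma-\Theta)\Theta^{-1}\Omega\nabla h\big).
\]
The second trace is at most $K^C\|\nabla h\|_F$ in absolute value, by \eqref{eq:moments}. The first is an affine function of $z$ whose coefficients are bounded in \eqref{eq:contract}. Both therefore have $L^2(\mu)$ norm at most $K^C|h|$. Thus $\|\ip h\psi\|_\mu\le K^C|h|$. Lemma~\ref{lem:tilt}(b) and \eqref{eq:lower} now give \eqref{eq:quad}.

\emph{Step 6: proof of (c).} Let the further solve be $(W,u')$. If it is singular, nothing changes. Otherwise put $\Delta=\det(\Phi^\top W\Phi)$. Cramer's rule gives
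\[
\Delta\,y=\Phi\operatorname{adj}(\Phi^\top W\Phi)\Phi^\top u'.
\]
This polynomial is homogeneous of degree two in each column of $\Phi$, because rescaling a column leaves $y$ unchanged and multiplies $\Delta$ by the square of the scale. By \eqref{eq:slice}, both $\Delta\,P_Y^\perp y$ and $\Delta\,P_\Lambda^\perp\lambda$ are polynomials of degree at most two in $z$, with frozen coefficients. These two vectors are orthogonal to each other and to $Y+\Lambda$, and they span the directions added by the solve. Applying \eqref{eq:quad} to each shows that $\alpha_l^2$ grows by at most $K^C$.

The exceptional events in all the steps have total probability at most $2k^{-6}+Ck^{-7}\le k^{-5}$.
\end{proof}

\end{document}
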